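# Logarithmic-Depth Neural Network Solvers for Scalar Conservation Laws with Nonconvex Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural finite volume methods reach accuracy $\varepsilon$ by repeating a local update polynomially many times in $1/\varepsilon$. We ask when this rollout can be avoided. For a convex flux in one dimension, the Lax–Hopf formula avoids it. We prove that convexity is not needed. For every one-dimensional scalar conservation law with piecewise affine or real analytic flux, ReLU networks of depth $O(\log(1/\varepsilon))$ approximate the solution operator at a fixed time, in $L^1$ on a fixed interval and uniformly on a BV ball. Their size is polynomial in $1/\varepsilon$ in the first case and $\exp(O(\log^3(1/\varepsilon)))$ in the second. In several dimensions, we consider any piecewise affine flux with noncollinear wave velocities, or any analytic flux with noncoplanar ones. For these, solvers of polynomial size and polylogarithmic depth exist if and only if all comparator circuits can be parallelized in the same sense, which is believed to be false. The results concern the existence of networks, not their training.

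## 1. Introduction and Related Work

Learned solvers for hyperbolic conservation laws follow two designs. A neural operator maps the initial condition to the solution in one pass. A neural finite volume method learns a numerical flux and applies it autoregressively. Baba et al. [1] adopt the second design, citing the difficulty that neural operators have with shocks and the lack of a theory of efficient architectures for hyperbolic problems. Their reference solutions come from the Lax–Hopf formula, which needs a convex or concave flux, and they list higher dimensions as an open direction.

A rollout with a fixed stencil is a network with a layer for every time step. Its depth is a power of $1/\varepsilon$, however good the learned flux is. The same holds for approximation theorems that emulate a scheme, such as [2]. The question behind the choice of design is whether this depth is required by the equation.

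Earlier ways of avoiding it rely on special structure. Networks built on Hopf's formulas [3] need convexity. The operator constructions of [4] treat linear advection and Burgers' equation, and that of [5] treats smooth solutions of Hamilton–Jacobi equations. The explicit formula of [6] allows degenerate convexity but no inflection. We know of no earlier polylogarithmic depth bound for nonconvex fluxes. The obstacle is that a shock can then emit characteristics, which enter other shocks and cause new emissions. Chains of dependence can be arbitrarily long.

We show that in one dimension space-time can nevertheless be cut along curves with few corners, and that a network can optimize over these cuts. The construction draws on several known ideas:

- front tracking [7, 8] and Kuznetsov's comparison argument [9];
- backward characteristics broken at contact discontinuities [10];
- interaction functionals, as in [11];
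- separators of planar graphs built from spanning trees [12], and the balancing of trees [13].

The multidimensional result uses comparator circuits [14, 15]. Brenier's transport-collapse scheme [16] already views a conservation law as repeated sorting, and Moore and Machta [17] relate comparator circuits to particles that fill empty sites.

### 1.1 Contributions

1. We introduce a min-plus recursion on polygonal curves in space-time, which takes the place of the Lax–Hopf formula.
2. Our main result is that, in one dimension and for BV data, $O(\log(1/\varepsilon))$ rounds suffice. The network has polynomial size for piecewise affine fluxes and quasi-polynomial size for analytic fluxes, with any number of inflection points (Theorem 4.1).
3. For piecewise affine fluxes with noncollinear velocities and analytic fluxes with noncoplanar velocities, we show that removing the rollout is equivalent to parallelizing comparator circuits (Theorem 4.2). This covers Burgers' equation in dimension $d\ge3$.
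4. If comparator circuits cannot be parallelized, we obtain a complete classification of piecewise affine fluxes in every dimension (Corollary 4.3).

Section 2 gives the background and Section 3 the architecture. Section 4 states the results and proves the upper bounds, and Section 5 concludes. The proof of Theorem 4.2 is in Appendix A.

## 2. Background

### 2.1 PDEs and Conservation Laws

We consider

$$\partial_tu+\operatorname{div}f(u)=0,\qquad u(0,\cdot)=u_0:\mathbb R^d\to[0,1],\tag{2.1}$$

where $f$ has an integer Lipschitz constant $L\ge1$. *Piecewise affine* means continuous with finitely many pieces. *Analytic* means real analytic near $[0,1]$.

The entropy solution $S_tu_0$ satisfies, for every constant $k$,

$$\partial_t|u-k|+\operatorname{div}q(u,k)\le0,\qquad q(u,k)=\operatorname{sgn}(u-k)(f(u)-f(k)).$$

We use the following standard facts [8, 9, 18, 19].

- The map $S_t$ preserves order, contracts $L^1$, does not increase total variation, and has propagation speed at most $L$.
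- For $d=1$, replacing $f$ by $\tilde f$ changes $S_tu_0$ in $L^1$ by at most $t\operatorname{Lip}(f-\tilde f)|u_0|_{TV}$.
- The Lax–Friedrichs scheme with mesh $h$ and a fixed admissible CFL number has $L^1$ error $O(h^{1/2})$ for BV data at a fixed time.
- Suppose that $b\in C_tL^1_{\rm loc}$ satisfies the entropy inequalities with a right-hand side $\nu\ge0$, a measure independent of $k$. Then

$$\|b(t)-S_tu_0\|_1\le\|b(0)-u_0\|_1+\nu([0,t]\times\mathbb R^d).\tag{2.2}$$

### 2.2 Front Tracking

Let $d=1$. Let $V\subset[0,1]$ be a finite set of *levels* containing $0$ and $1$, and let $\tilde f$ interpolate $f$ linearly on $V$. For a compactly supported step datum with values in $V$, the entropy solution $w$ for $\tilde f$ takes values in $V$. It is constant on *faces* separated by finitely many straight *fronts* [7, 8].

A front is *up* if its right state is the larger one, and *down* otherwise. Its speed is the slope of the chord of $\tilde f$ between its states. The graph of $\tilde f$ lies above this chord for an up-front and below it for a down-front.

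Let $a_\pm(v)$ be the one-sided slopes of $\tilde f$, taken equal at $0$ and $1$. The speed $\lambda$ of a front satisfies

$$\begin{aligned}&\text{right state }v:&&\lambda\ge a_-(v)\text{ if up},&&\lambda\ge a_+(v)\text{ if down},\\&\text{left state }v:&&\lambda\le a_+(v)\text{ if up},&&\lambda\le a_-(v)\text{ if down}.\end{aligned}\tag{2.3}$$

At a *vertex* $P$, fronts with speeds $\lambda_1>\dots>\lambda_p$, $p\ge2$, meet. They separate *incoming states* $y_0,\dots,y_p$ and have strengths $\sigma_i=|y_i-y_{i-1}|$. The outgoing fronts solve the Riemann problem $(y_0,y_p)$. In particular, suppose that the outgoing ray of speed $s$ lies in a closed sector with state $v$. Then

$$\tilde f(u)-su\ \text{ is minimal on }[y_0,y_p]\text{ at }u=v,\quad\text{if }y_0\le y_p.\tag{2.4}$$

If $y_0>y_p$, it is maximal at $v$ on $[y_p,y_0]$.

Put $\sigma(P)=|y_p-y_0|$, and define the *cancellation* $c(P)=\frac12(\sum_i\sigma_i-\sigma(P))$. Let $\bar\lambda(P)$ be the chord slope between $y_0$ and $y_p$, or $0$ if these coincide. Every incoming state lies within $c(P)$ of the interval spanned by $y_0,y_p$. Moreover $\sum_Pc(P)\le\frac12|w(0)|_{TV}$.

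**Lemma 2.1.** *If $y_0<y_p$, then on $[y_0,y_p]$ the graph of $\tilde f$ lies at most $2Lc(P)$ below its chord. The symmetric statement holds if $y_0>y_p$. At every vertex,*

$$\sum_{\rm out}\sigma_i|\lambda_i-\bar\lambda|+\Big|\sum_{\rm in}\sigma_i(\lambda_i-\bar\lambda)\Big|\le Cc(P),\tag{2.5}$$

*with $C$ depending only on $L$. The number of fronts is polynomial in the number of initial jumps and the inverse of the smallest gap in $V$.*

*Proof.* Let $y_0<y_p$, and let $g$ be $\tilde f$ minus the chord. The down-fronts have total strength $c(P)$. Starting from $y_0$, the function $g$ increases across each up-front faster than $\bar\lambda$. Starting from $y_p$ and going left, it does not decrease across the other up-fronts. Hence $g(y_i)\ge-2Lc(P)$ for all $i$. The up-fronts cover $[y_0,y_p]$, so the bound holds on that interval.

The first sum in (2.5) is the variation of the convex envelope of $g$, which equals $2|\min g|$. The second sum would vanish if the strengths were signed. This proves (2.5). The case $y_0=y_p$ is immediate, since then $\sum\sigma_i=2c(P)$.

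If $c(P)=0$, one front leaves $P$, so the number of fronts decreases. Otherwise $c(P)$ is at least the smallest gap, and at most $|V|$ fronts leave. The count follows. ∎

### 2.3 Networks and Circuits

We observe the solution at time $1$ on $\mathcal X=[0,1]^d$. It depends only on the data in $\mathcal D=[-L,L+1]^d$. Let $U_I$ be the set of data with $|u_0|_{TV(\mathcal D)}\le I$.

**Definition 2.2.** An *$\varepsilon$-solver* is a ReLU network whose inputs are the cell averages of $u_0$ on a uniform grid of $\mathcal D$. Its outputs are the values of a piecewise constant function on a uniform grid of $\mathcal X$. This function must be within $\varepsilon$ of $S_1u_0$ in $L^1(\mathcal X)$ for every $u_0\in U_I$.

The *size* of a network bounds both its number of neurons, including inputs and outputs, and the magnitudes of its weights and biases. A flux is *parallelizable* if, for every $I$, it has $\varepsilon$-solvers of depth $\log^{O(1)}(1/\varepsilon)$ and size $\varepsilon^{-O(1)}$.

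A *comparator circuit* acts on wires carrying bits by a sequence of gates $(a,b)\mapsto(a\wedge b,a\vee b)$. One wire is the output. The size of the circuit is its number of wires and gates. Consider the statement

**(C)** Every comparator circuit of size $n$ is equivalent to a Boolean circuit with bounded fan-in, depth $\log^{O(1)}n$ and size $n^{O(1)}$.

Let **(C′)** be the same statement without the size bound. Statement (C) is the nonuniform form of the inclusion $\mathsf{CC}\subseteq\mathsf{NC}$, which is conjectured to fail [14, 15].

## 3. The Min-Plus Neural Solver

Let $d=1$ and fix a mesh size $h$. Choose levels $V$ whose gaps lie between $h^{O(1)}$ and $h$. The input is a step function $\bar u_0$ on the grid of $\mathcal D$, with values in $[0,1]$ and extended by zero.

Let $u$ be the solution for $\tilde f$ with datum $\bar u_0$. Let $w$ be the solution whose datum is $\bar u_0$ rounded to the nearest levels. Thus $\|w(0)-\bar u_0\|_1\le Ch$. The network will compute $\int_Eu(1,x)\,dx$ for a given interval $E\subset\mathcal X$.

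### 3.1 Chains and Pieces

Let $R=3L+2$ and $\mathcal Q=[0,1]\times[-R,R]$, oriented by $dt\wedge dx$. Both solutions vanish near the lateral sides of $\mathcal Q$. A *chain* is a finite integer combination of symbols $[P,P']_v$. Each symbol is an oriented segment in $\mathcal Q$ with a label $v\in V$.

A *test form* is a family $\omega=(\omega_v)_{v\in V}$ of 1-forms with two properties:

- the coefficients are bounded by $1$ and are 1-Lipschitz;
- if $\tilde f$ is affine with slope $s$ between $v$ and $v'$, then $\omega_v-\omega_{v'}$ vanishes on the vector $(1,s)$.

Define $\omega(\Gamma)$ by integrating $\omega_v$ over the segments labelled $v$, and put $\|\Gamma\|=\sup_\omega|\omega(\Gamma)|$. We identify chains whose difference has seminorm zero. In particular, segments may be subdivided. Moving the endpoints of a segment by $\delta$ changes it by $O(\delta)$.

The following chains are called *pieces*.

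| Piece | Chain | Cost |
|---|---|---|
| triangle | the positively oriented boundary of a triangle with one label, or the zero chain | $0$ |
| front | $[P,P']_l-[P,P']_r$, where $P'$ is later than $P$ and the segment is an admissible front from $l$ to $r$ | $0$ |
| bottom | $[(0,a),(0,b)]_v$ with $a<b$ | $\int_a^b\lvert v-\bar u_0\rvert$ |
| top | $-[(1,a),(1,b)]_v$ with $a<b$ | $v\,\lvert E\cap[a,b]\rvert$ |

The *target* is the lateral boundary

$$\Gamma_*=[(0,-R),(1,-R)]_0+[(1,R),(0,R)]_0.$$

### 3.2 The Update

Fix an integer $W$ and a small $\delta$ with $1/\delta\in\mathbb N$. Let $\mathcal G$ be the set of sums of at most $C_0W$ symbols whose endpoints lie on the grid of mesh $\delta$. Put $\eta=C_1W\delta$. The constants $C_0,C_1$ are fixed in Lemma 4.6.

For $\Gamma\in\mathcal G$, let $J_0(\Gamma)$ be the least cost of a piece within $3\eta$ of $\Gamma$. Here top and bottom pieces must have endpoints on the grid, and an empty minimum is $+\infty$. Then define

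$$J_{k+1}(\Gamma)=\min\big\{J_k(\Gamma_1)+J_k(\Gamma_2):\ \Gamma_1,\Gamma_2\in\mathcal G,\ \|\Gamma-\Gamma_1-\Gamma_2\|\le3\eta\big\}.\tag{3.1}$$

The index sets of these minima do not depend on the input. Since $J_k(0)=0$, we have $J_{k+1}\le J_k$.

The costs are computed by one hidden layer. For $z_j\ge0$, the expression

$$\sum_{i=1}^{2/\delta}\Big(\delta-\sum_j(i\delta-z_j)_+\Big)_+$$

is within $\delta$ of $\min(2,\min_jz_j)$. Therefore a network of depth $O(k)$ and size polynomial in $k,|\mathcal G|,1/\delta,1/h$ computes $\min(2,J_k(\Gamma_*))$ within $2^{k+1}\delta$.

## 4. Theoretical Results

### 4.1 Setting and Main Statements

Constants may depend on $f$, $d$ and $I$. Let $r(f)$ be the dimension of the affine hull of the values of $f'$.

**Theorem 4.1.** *Let $d=1$ and $I>0$. As $\varepsilon\to0$, equation (2.1) has $\varepsilon$-solvers of depth $O(\log(1/\varepsilon))$ and size*

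*(a) $\varepsilon^{-O(1)}$, if $f$ is piecewise affine;*

*(b) $\exp(O(\log^3(1/\varepsilon)))$, if $f$ is analytic.*

**Theorem 4.2.** *Suppose that one of the following holds:*

*(i) $f$ is piecewise affine and $r(f)\ge2$;*

*(ii) $f$ is analytic and $r(f)\ge3$;*

*(iii) $d=2$ and $f(u)=((u-\frac12)^2,(u-\frac12)^4)$.*

*Then $f$ is parallelizable if and only if (C) holds. If size $\exp(\log^{O(1)}(1/\varepsilon))$ is allowed, the same equivalence holds with (C′).*

Case (ii) includes the Burgers flux $(u^2/2,\dots,u^{d+1}/(d+1))$ for $d\ge3$.

**Corollary 4.3.** *If (C) is false, a piecewise affine flux in any dimension is parallelizable if and only if $r(f)\le1$.*

We first show that $J_k(\Gamma_*)$ cannot be much smaller than $\int_Eu(1)$. We then show that it attains this value after logarithmically many rounds, provided that $w$ has simple backward paths. Finally we construct those paths.

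### 4.2 Error Propagation Lemma

**Lemma 4.4.** *If $\eta\le1/4$, then for every $k$,*

$$\int_Eu(1)\le J_k(\Gamma_*)+C2^k\sqrt\eta/h.$$

*Proof.* Put $\rho=\sqrt\eta$. Mollify $|v-u|$ and $q(v,u)$, formed with $\tilde f$, at scale $\rho$, using later times only. Call the results $A_v$ and $B_v$. The entropy inequality for $u$ gives $\partial_tA_v+\partial_xB_v\le0$.

Let $m$ be a spatial mollification of $\mathbf 1_Eu(1)$ at the same scale, and set

$$\Theta(t,x)=t\int_{-R}^xm,\qquad\omega_v=A_v\,dx-B_v\,dt-d\Theta.$$

This is $C/\rho$ times a test form. Indeed, $s|v-k|-q(v,k)$ is constant in $v$ on any interval where $\tilde f'=s$. Also $\omega(\Gamma_*)=\int_Eu(1)$.

We claim that $\omega(\Gamma)\le\operatorname{cost}(\Gamma)+C\rho/h$ for every piece.

- For a triangle, this is Stokes' theorem.
- For a front of speed $s$, average the entropy condition $s(|l-k|-|r-k|)\le q(l,k)-q(r,k)$ over the values $k$ taken by $u$.
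- For a bottom piece, use that $u$ has variation at most $C/h$. Mollification therefore changes $\int_a^b|v-u|$ by at most $C\rho/h$.
- For a top piece, up to the same error,

$$\omega(\Gamma)=-\int_a^b|v-u(1)|+\int_{E\cap[a,b]}u(1)\le v\,|E\cap[a,b]|.$$

Induction in (3.1) now gives $\omega(\Gamma)\le J_k(\Gamma)+C2^k(\rho/h+\eta/\rho)$ for all $\Gamma\in\mathcal G$. ∎

### 4.3 Cutting Space-Time

Let $\hat w(P)$ be the largest state of $w$ adjacent to $P$. This function is upper semicontinuous, and at a vertex it equals one of the incoming states. Call a segment *plain* in either of two cases:

- $\hat w$ is almost everywhere constant on it;
- $\hat w$ stays in an interval on which $\tilde f$ is affine, with slope equal to the speed of the segment.

A plain segment labelled by $\hat w$ equals a single symbol.

**Definition 4.5.** A *$(W,\delta)$-forest* assigns to each point $P$ with $0<t\le1$ a polygonal path $\gamma_P$ going strictly backward in time to $t=0$, such that:

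1. $P'\in\gamma_P$ implies $\gamma_{P'}\subset\gamma_P$;
2. each path has at most $W$ segments, all plain except for some of total length at most $\delta$.

**Lemma 4.6.** *Suppose that $w$ has a $(W,\delta)$-forest with $W\le1/h$. Then, for some $k=O(\log(1/h))$ independent of the input and of $\delta$,*

$$J_k(\Gamma_*)\le\int_Eu(1)+Ch+C2^k\delta.$$

*Proof.* Let paths that meet a lateral side of $\mathcal Q$ continue down that side. Draw the boundary of $\mathcal Q$, all fronts, and the paths starting from the top corners and from all endpoints of fronts in $\mathcal Q$. Take endpoints, bends and intersections as nodes, and triangulate without adding nodes. By Lemma 2.1 there are $N=h^{-O(1)}$ triangles. The solution $w$ is constant on each.

For a union $D$ of triangles, let $\Gamma(D)$ be its oriented boundary, labelled by $\hat w$, with the top and bottom edges omitted. The map $D\mapsto\Gamma(D)$ is additive, and $\Gamma(\mathcal Q)=\Gamma_*$. For a single triangle, $\Gamma(D)$ is a triangle piece plus at most three front, top or bottom pieces. The total cost of all these pieces is

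$$\|w(0)-\bar u_0\|_1+\int_Ew(1)\le\int_Eu(1)+Ch.\tag{4.1}$$

Each node above $t=0$ has exactly one path edge leading down. Hence the path edges and the bottom edges form a spanning tree. The duals of the remaining edges form a spanning tree of the dual graph, in which the outer face is reached only through top edges. Replace the outer face by a path of empty nodes, one for each top edge, ordered from left to right. This gives a tree $\mathbb T$ of maximum degree three.

Deleting one edge of $\mathbb T$ separates $\mathcal Q$ along at most two backward paths and one edge of the triangulation. For either resulting part $D$, the chain $\Gamma(D)$ is therefore within $O(\delta)$ of a sum of $O(W)$ symbols. By additivity, the same holds for any subtree incident to at most four deleted edges.

We can split $\mathbb T$ into single nodes in $O(\log N)$ rounds using only such subtrees. A subtree incident to at most three deleted edges is split so that each part has at most $5/6$ of its nodes. A subtree incident to four is split so that two of them lie on each side. Each part is then incident to three. Both splits exist in a tree of maximum degree three.

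Two more rounds reduce each triangle to its pieces. For suitable $C_0,C_1$, every chain in this binary decomposition is within $\eta$ of a member of $\mathcal G$. Each split is then allowed in (3.1). Rounding the endpoints of a piece changes its cost by $O(\delta)$, so (4.1) gives the result. ∎

**Proposition 4.7.** *There is an integer $A$ with the following property. Let $1/h\in\mathbb N$, $\delta=h^A$ and $W\le1/h$. A network of depth $O(\log(1/h))$ and size $h^{-O(W)}$ computes $\int_Eu(1)$ within $Ch$, for every input whose solution $w$ has a $(W,\delta)$-forest.*

*Proof.* In Lemmas 4.4 and 4.6, $2^k\le h^{-C}$ with $C$ independent of $\delta$. Also $\eta\le C_1h^{A-1}$. For large $A$, all error terms are $O(h)$. Finally $|\mathcal G|\le(C|V|\delta^{-4})^{C_0W}$, and Section 3.2 gives the network. ∎

### 4.4 Piecewise Affine Fluxes

**Lemma 4.8.** *If $\tilde f$ has $m$ affine pieces, then $w$ has an $(m,0)$-forest.*

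*Proof.* From any point $P$, move backward with speed $a_-(v)$, where $v=\hat w(P)$. A front on the left of a sector with state $v$ is up, and one on its right is down. By (2.3), the chosen direction lies in the closure of that sector. Thus $\hat w$ initially stays equal to $v$. By upper semicontinuity, it can only change by increasing.

The speed changes only when $\hat w$ enters a higher affine piece. Hence the path has at most $m$ segments, all plain. Property 1 holds because the direction depends only on the current point. ∎

### 4.5 Analytic Fluxes

Assume that $f$ is analytic and not affine, and that $|w(0)|_{TV}\le C$. The preceding path may now have many corners. We will instead choose, at each vertex, a state that moves geometrically away from the degeneracies of $f$.

Let $Z\subset[0,1]$ consist of $0$, $1$, the zeros of $f''$, and the points whose tangent line is also tangent at another point of $[0,1]$. This set is finite. Indeed, on two disjoint arcs where $f''\ne0$, consider the tangents of slope $s$, at points $v_1(s)$ and $v_2(s)$. The difference of their intercepts has derivative $\pm(v_1-v_2)\ne0$, so it vanishes at most once.

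Divide each component of $[0,1]\setminus Z$ into $M$ cells on which $f'$ has equal increments. Let $V$ be the set of endpoints. By analyticity we can take $M=h^{-O(1)}$, $M\ge1/h$, so that all gaps lie between $h^{O(1)}$ and $h$. Then $\operatorname{Lip}(f-\tilde f)\le C/M$.

Write $v^\pm$ for the levels next to $v$, and $\Lambda(v)$ for the closed interval between $a_-(v)$ and $a_+(v)$. Every $s\in\Lambda(v)$ satisfies $|s-f'(v)|\le C/M$. Put

$$\Pi(v)=\operatorname{dist}(f'(v),f'(Z)).$$

A level is a *core level* if $\Pi(v)\le K/M$, with $K$ fixed by the next lemma. There are $O(K)$ core levels. If $v$ is not a core level, then $f$ is strictly convex or strictly concave on $[v^-,v^+]$.

**Lemma 4.9.** *There are $K,\kappa_0>0$ and $\beta>1$, depending only on $f$, with the following property. Let $v$ be a non-core level. Suppose that $z\notin[v^-,v^+]$ and that the chord of $f$ from $v$ to $z$ has slope in $\Lambda(v)$. Let $y\le z\le y'$ be points of $[0,1]$ with $y'-y\le\kappa_0$. Then $f''$ changes sign between $v$ and $z$, and some $v'\in\{y,y'\}$ satisfies*

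$$|f'(v')-f'(v)|\ge\kappa_0\qquad\text{or}\qquad\Pi(v')\ge\beta\,\Pi(v).\tag{4.2}$$

*Proof.* Without a sign change, strict convexity or concavity would put the chord slope outside $\Lambda(v)$.

Suppose that (4.2) fails along a sequence with $K\to\infty$, $\kappa_0\to0$ and $\beta\to1$. Pass to a subsequence with $v\to b$ and $z\to b'$. Then $f'(b)=f'(b')$. If $b\ne b'$, these points have a common tangent. If $b=b'$, it is an inflection point. In both cases $b,b'\in Z$.

Subtract the tangent from $f$. Then $\Pi=|f'|$ near $b$ and $b'$, and the chord slope is $s=f'(v)(1+o(1))$.

If $b\ne b'$, then $f(z)=f(v)+s(z-v)$ and $|f(v)|\le|v-b|\Pi(v)$. Hence $|f(z)|\ge\frac12|b-b'|\Pi(v)$ eventually. Since $|f(z)|\le|z-b'|\Pi(z)$, we get $\Pi(z)/\Pi(v)\to\infty$.

If $b=b'$, then $f$ vanishes at $b$ to an odd order $n\ge3$, and $z-b=-\theta(v-b)$ with $\theta>0$. Thus

$$\frac{s}{f'(v)}=\frac{1+\theta^n}{n(1+\theta)}(1+o(1)).$$

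The left side tends to $1$, which forces $\liminf\theta>1$. So $\liminf\Pi(z)/\Pi(v)>1$.

In both cases, $\Pi$ increases with the distance from $b'$ on each side of it. One of $y,y'$ therefore has $\Pi\ge\Pi(z)$, a contradiction. ∎

The next lemma will limit how often the first alternative in (4.2) occurs.

**Lemma 4.10.** *For every $\kappa\in(0,1)$ there are $\theta>0$ and $n_0$, independent of $h$ and the input, and a set $\mathcal T\ni0$ of at most $n_0$ times, with the following properties. Every vertex at a time outside $\mathcal T$ has $c(P)\le\kappa^2$. If two vertices $P=(t,x)$ and $P'=(t',x')$ satisfy*

$$|x-x'|\le L|t-t'|,\qquad|t-t'|\le\theta\operatorname{dist}(t,\mathcal T),\qquad\sigma(P),\sigma(P')\ge\kappa,$$

*then $|\bar\lambda(P)-\bar\lambda(P')|\le\kappa$.*

*Proof.* Put $e(P)=c(P)+\sum_{\rm in,out}\sigma_i(\lambda_i-\bar\lambda)^2$. By (2.5) and Taylor's formula, for $\phi\in C^2$,

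$$\sum_{\rm in}\sigma_i\phi(\lambda_i)\ \text{ and }\ \sum_{\rm out}\sigma_i\phi(\lambda_i)\ \text{ both equal }\ \sigma(P)\phi(\bar\lambda)+O(\|\phi\|_{C^2}e(P)).\tag{4.3}$$

Again by (2.5), the sum $\sum\sigma_i\lambda_i^2$ over all fronts drops at $P$ by $e(P)+O(c(P))$. Hence $\sum_Pe(P)\le C$.

Let $e_0\le\kappa^2$ be a small constant, to be fixed. Choose $\mathcal T$, of size $O(1/e_0)$, so that each time interval avoiding it carries total $e$ at most $e_0$.

Suppose that $s_1=\bar\lambda(P)$ and $s_2=\bar\lambda(P')$ differ by more than $\kappa$, say $s_1>s_2$. The lines through $P$ and $P'$ with these speeds cross at a time $t_*$ with $|t_*-t|\le2L|t-t'|/\kappa$. Let $\tau=(2L/\kappa+2)|t-t'|$. The interval $[t_*-\tau,t_*+\tau]$ contains $t$ and $t'$. For small $\theta$ it avoids $\mathcal T$. Translate and dilate so that it becomes $[-1,1]$ and the lines cross at the origin.

Write each front as $x=\xi_i+\lambda_it$. For $a=1,2$, choose a smooth function $0\le\Phi_a(\xi,\lambda)\le1$ that equals $1$ at $(0,s_a)$ and is supported within $\kappa/8$ of that point. Order the fronts from left to right and put

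$$m_a(t)=\sum_i\sigma_i\Phi_a(\xi_i,\lambda_i),\qquad B(t)=\sum_{i<j}\sigma_i\sigma_j\Phi_1(\xi_i,\lambda_i)\Phi_2(\xi_j,\lambda_j).$$

These quantities are constant between vertices. By (4.3), $m_a$ changes by $O_\kappa(e)$ at a vertex, and is at least $\kappa-O_\kappa(e_0)$ just after $P$ or $P'$, respectively. For small $e_0$, it follows that $m_1,m_2\ge\kappa/2$ throughout.

The supports of the $\Phi_a$ give $B(-1)=m_1m_2\ge\kappa^2/4$ and $B(1)=0$. But $B$ also changes by only $O_\kappa(e)$ at a vertex. For pairs with one front at that vertex, this follows from (4.3) and the variation bound. In a contributing pair with both fronts there, one speed differs from $\bar\lambda$ by at least $\kappa/4$, and the definition of $e$ applies. This is a contradiction for small $e_0$. ∎

**Backward motion.** Give each level a preferred speed: $s(v)=a_-(v)$ for core levels, and $s(v)=f'(v)$ otherwise. Inside a face with state $v$, move backward with speed $s(v)$. On a front, follow the front.

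A *hop* leaves a vertex along an incoming front, or into a face at its preferred speed. It then obeys these rules until the next vertex. A hop consists of at most two plain segments.

To *depart with state $v$* means to choose an incoming sector with state $v$ and take the direction in its closure nearest to $s(v)$. Such a hop follows a left boundary of the face only if that front has speed at most $s(v)$. It follows a right boundary only if the speed is at least $s(v)$. By (2.3), it arrives at the next vertex in a closed outgoing sector with state $v$, at a speed $s\in\Lambda(v)$. We say that it *arrives with state $v$*.

A *jump from $v$ is available* at a vertex $P$ if some $z$ as in Lemma 4.9 lies between two incoming states, possibly equal, at distance at most $c(P)$.

**Lemma 4.11.** *Suppose that a hop arrives at $P$ with a non-core state $v$. Either a jump from $v$ is available at $P$, or there is an incoming front between $v$ and $v^+$ or $v^-$ with the following property: if it starts at a vertex, a jump from $v$ is available there.*

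*Proof.* By symmetry, let $f$ be convex on $[v^-,v^+]$. Put

$$g(u)=\tilde f(u)-\tilde f(v)-s(u-v),$$

and let $J$ be the zero set of $g$ in $[v^-,v^+]$. By (2.3) there are two cases. Either $a_-(v)<s<a_+(v)$ and $J=\{v\}$, or $J$ is a cell and the hop arrives along an up-front covering it. In both cases (2.4) gives $J\subset[y_0,y_p]$ and $g\ge0$ on $[y_0,y_p]$.

Suppose first that an incoming state $y\notin J$ has $g(y)\le0$. If $y\in[y_0,y_p]$, take $z=y$. Otherwise, say $y>y_p$. The function $f(u)-f(v)-s(u-v)$ agrees with $g$ on levels and is positive just to the right of $v^+$. It therefore has a zero $z>v^+$ in $[y_p,y]$. Since $y-y_p\le c(P)$, a jump is available.

Now suppose that $g>0$ at every incoming state outside $J$. Some incoming up-front contains $J$ in its range. The chord of $g$ over this front is nonpositive on $J$ and nonnegative at both ends.

If $J$ is a cell, the chord vanishes, so the front has range $J$ and speed $s$. No other incoming front has this speed, so no other up-front covers $J$. A preceding front would thus be an up-front ending at $\min J$, with speed less than $s$. A following front would be an up-front starting at $\max J$, with speed greater than $s$. Both contradict the order of the speeds. Hence $p=1$, which is impossible. So a jump is always available when $J$ is a cell.

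If $J=\{v\}$, then $v$ is an end of this front, and its speed lies in $\Lambda(v)$. If the other end is not $v^\pm$, take that end as $z$. Otherwise follow the front. At the vertex where it starts, $J$ is a cell, and a jump is available. ∎

**Proposition 4.12.** *For small $h$ and $\delta$, the solution $w$ has a $(W,\delta)$-forest with $W=O(\log M\log(1/\delta))$.*

*Proof.* Fix $\kappa>0$, small in terms of $\kappa_0$, $f$ and the spacing of $f'(Z)$. Take $h$ so small that $1/M\le\kappa^2$ and $K/M\le\kappa$. Constants multiplying $\kappa$ below depend only on $f$.

Apply Lemma 4.10, and remove time layers of total length at most $\delta$ centered at the points of $\mathcal T$. In these layers all paths are vertical. There remain boundedly many slabs. They are covered by $O(\log(1/\delta))$ *windows*, each of length at most $\theta$ times its distance from $\mathcal T$.

*Step 1: a strategy.* On arriving at $P$ with state $v$, do the following.

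- If $v$ is a core level, depart with state $v'=\hat w(P)\ge v$.
- Otherwise, if a jump is available, depart with a state $v'$ satisfying (4.2). Call the jump *large* if the first alternative holds.
- Otherwise, follow the front given by Lemma 4.11, keeping $v'=v$.

*Step 2: each window contains at most one large jump.* Call a step *long* if $|v'-v|\ge2\kappa$. A large jump is long. At a long step $\sigma(P)\ge\kappa$, and we claim that

$$|f'(v)-\bar\lambda(P)|\le C\kappa.\tag{4.4}$$

Say $y_0<y_p$. Define $g$ as in Lemma 4.11, and let $\chi$ be its chord over $[y_0,y_p]$. By (2.4) and Lemma 2.1, on that interval,

$$0\le\chi\le g+2Lc(P)\le C\big((u-v)^2+\kappa^2\big).$$

Restricting to a subinterval of length $\kappa$ containing $v$ bounds the slope $\bar\lambda-s$ of $\chi$ by $C\kappa$. This proves (4.4).

By Lemma 4.10, all long steps in one window start with $f'(v)$ within $C\kappa$ of a common number $s_*$. Just after a large jump, $f'$ is at least $\kappa_0-C\kappa$ away from $s_*$.

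A step that changes the state and is not long starts at a core level, or within $3\kappa$ of an inflection point by Lemma 4.9. It therefore starts with $\Pi\le C\kappa$, and changes $f'$ by at most $C\kappa$. A succession of such steps stays near one element of $f'(Z)$. So $f'$ remains within $C\kappa$ of its value just after the jump, and no further long step occurs in the window.

*Step 3: counting.* Call a hop *upper* if it departs from $P$ with the state $\hat w(P)$ and this is a core level. There is at most one upper hop from each vertex. As in Lemma 4.8, an upper hop can turn only onto a front carrying a larger state. Consecutive upper hops with the same state therefore form at most two plain segments. Define the *length* of a route as its number of hops, with each such run counted once.

Between large jumps, the state first passes through core levels in nondecreasing order, which contributes length $O(K)$. Once it is non-core, each jump multiplies $\Pi$ by at least $\beta$, and at least every second step is a jump. This contributes $O(\log M)$. Hence every vertex has a route of length $O(\log M\log(1/\delta))$ to the bottom of its slab.

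*Step 4: a consistent choice.* Let $n(P)$ be the least length of such a route. At each vertex select the first hop of a shortest route, choosing the upper hop whenever it is such a first hop.

By induction in time, the selected route from $P$ has length $n(P)$. The only case to check is when a shortest route continues an upper run at the next vertex $P'$. Then either $n(P')<n(P)$, or that continuation is shortest at $P'$ and its first hop is selected.

The direction of motion now depends only on the current point. Starting away from a vertex adds at most two segments in each slab. We have obtained the required forest. ∎

### 4.6 Proofs of Theorem 4.1 and Corollary 4.3

*Proof of Theorem 4.1.* Set $u_0=0$ outside $\mathcal D$, and take $h\asymp\varepsilon^2$. Averaging the datum changes the solution by $O(h)$. Rounding changes each of the $O(1/h)$ jumps by at most $h$, so $|w(0)|_{TV}\le C$.

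In case (a), obtain $V$ by subdividing the affine pieces. Then $\tilde f=f$, and Lemma 4.8 gives $W=O(1)$. In case (b), replacing $f$ by $\tilde f$ costs $O(h)$. Proposition 4.12, with $\delta=h^A$, gives $W=O(\log^2(1/h))$.

Apply Proposition 4.7 to each interval $E$ of a grid of mesh comparable to $\varepsilon$ on $\mathcal X$, and divide by $|E|$. The computed averages have total $L^1$ error $O(h/\varepsilon)$. The exact averages are within $O(\varepsilon)$ of the solution. Adjusting $\varepsilon$ by a constant completes the proof. ∎

*Proof of Corollary 4.3.* Necessity is Theorem 4.2(i). If $r(f)\le1$, a rotation and a Galilean change reduce the flux to $(f_1,0,\dots,0)$. Average the input onto a fine grid in these coordinates. This is a linear operation with error $O(h)$.

The rows of the new grid evolve independently. Lemma 4.8 and Proposition 4.7 apply to every row, because they need no variation bound beyond the automatic $O(1/h)$. The lengths of the fixed spatial intervals affect only constants. Averaging back onto $\mathcal X$ gives the solver. ∎

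## 5. Conclusion

For piecewise affine and analytic fluxes in one dimension, the autoregressive rollout can be replaced by logarithmically many layers, even when shocks emit waves. For the multidimensional fluxes of Theorem 4.2, a comparable replacement would parallelize all comparator circuits. This gives a conditional reason to retain time stepping there.

The networks constructed here are large and are not proposed as practical solvers. We have not obtained polynomial size for analytic fluxes, or a depth bound for arbitrary Lipschitz fluxes in one dimension. Analytic fluxes with $r(f)=2$ are only partly covered. In particular, the two-dimensional Burgers equation remains open.

## Appendix A. Proof of Theorem 4.2

### A.1 From Circuits to Solvers

We show that (C) makes every Lipschitz flux parallelizable. Truncate the data to $\mathcal D$ and normalize $f(0)=0$. With $\Delta t=h/(dL)$, the Lax–Friedrichs scheme is

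$$u_j^{n+1}=\sum_{e\in\{\pm e_1,\dots,\pm e_d\}}\phi_e(u^n_{j-e}),\qquad\phi_{\pm e_i}(u)=\frac u{2d}\pm\frac{\Delta t}{2h}f_i(u).$$

The functions $\phi_e$ are nondecreasing and sum to $u$.

Put $M=h^{-2}$. Assign $i=1,\dots,M$ successively to the direction $e$ for which $M\phi_e(i/M)$ most exceeds the number already assigned. After each assignment these differences sum to zero and exceed $-1$. They are therefore bounded by $2d$.

Represent the value in each cell by the number of ones on $M$ wires. In each time step, sort the wires of every cell with the ones first. Send the $i$th wire to the neighbor assigned to $i$. Each cell again receives $M$ wires. This is a comparator circuit of polynomial size. By contraction of the Lax–Friedrichs scheme, its error is $O(h^{1/2}+1/(Mh))$. Take $h\asymp\varepsilon^2$, apply (C) to each output wire, and implement the resulting Boolean gates by ReLU units.

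It remains to turn the $n_c$ real inputs into bits. Use at least $n_c/\varepsilon$ copies of the network, with equally spaced shifts of the quantization thresholds. Replace each threshold by a ramp narrower than this spacing. Each input spoils at most one copy. Clipping the outputs to $[0,1]$ and averaging the copies adds error at most $\varepsilon$. Under (C′), the same construction has quasi-polynomial size.

### A.2 From Solvers to Circuits

For each comparator circuit of size $n$, we will construct data in a fixed class $U_I$ that depend affinely on its input bits. We will also construct a set $E\subset\mathcal X$ of volume $n^{-O(1)}$. The mean of $S_1u_0$ on $E$ will determine the output bit with a constant margin.

An $\varepsilon$-solver with $\varepsilon=n^{-O(1)}$ then computes the circuit with a constant margin, after adding affine first and last layers. A network of depth $D$ and size $s$ can be evaluated to this accuracy with $O(D\log s)$ bits. Multiplication and iterated addition have polynomial-size circuits of logarithmic depth. We thus obtain a Boolean circuit of size $s^{O(1)}$ and depth $O(D\log s)$. This proves (C), or (C′) in the quasi-polynomial case.

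### A.3 Piecewise Affine Fluxes

Since $r(f)\ge2$, three consecutive maximal affine pieces have noncollinear slopes. Affine changes of the state and of space, and a Galilean change, reduce the equation on a subrange to

$$u_t+\partial_x\min(u,0)+\partial_y(u-1)_+=0,\qquad-\theta\le u\le1+\theta,$$

for some $\theta>0$. Any pattern of zeros and ones is stationary. We use a board of unit cells.

An *eraser of mass $k$* is a block in one row, with value $-\theta$ and length $k/\theta$. It crosses zeros at speed $1$. When it meets a cell with value $1$, it forms an admissible shock of speed $\theta/(1+\theta)$. Crossing that cell shortens it by $1/\theta$ and leaves a zero behind. Thus it erases the first $k$ ones in its row and disappears.

Symmetrically, a *painter of mass $k$* has value $1+\theta$, moves up a column through ones, and fills the first $k$ zeros. If erasers and painters stay apart, these motions form an entropy solution. Indeed, near each point either $u\le1$ or $u\ge0$, and the equation is one-dimensional there.

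Put the input bits in row $0$. For gate number $g$, put ones in row $g$ in two new columns, to the right of all earlier columns. All other board cells are zero. The current wire values will always lie in distinct columns.

To perform gate $g$, send a painter of mass $g$ up each operand's column. Below row $g$, that column contains the operand and $g-1$ zeros. The painter therefore writes the operand into row $g$. The row now contains $a,b,1,1$, in this order, separated by zeros. An eraser of mass $2$ leaves $a\wedge b$ and $a\vee b$ in the two new cells.

Erasers start to the left of the board, in a region of zeros. Painters start below it, in a rectangle of ones. Choose their distances so that the operations occur in order, $Cn$ time units apart. The construction has polynomial extent and duration, and ends in a stationary state.

Extend it by unit intervals in any further coordinates, with zero outside. Shrink it by a polynomial factor so that its variation is at most $1$ and it finishes before time $1$. Undo the normalizations, and translate so that the output cell lies in $\mathcal X$ at time $1$. This gives the data and the set $E$ required in A.2.

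### A.4 Analytic Fluxes

**Reduction.** We need levels $0<v_0-\theta<v_0+\theta<1$ and a function $H=\xi\cdot f-\ell$, with $\ell$ affine, such that:

- $H$ has simple zeros at $v_0\pm\theta$ and a zero of order exactly two at $v_0$;
- $H$ is positive elsewhere between these levels;
- $f(v_0+\theta)+f(v_0-\theta)\ne2f(v_0)$.

In case (iii), take $H=(u-\frac12)^2(\frac1{16}-(u-\frac12)^2)$.

In case (ii), the functions $1,u$ and three components of $f$ are linearly independent. Their Wronskian is nonzero somewhere. On a short interval, every nontrivial combination then has at most four zeros, counted with multiplicity. Prescribing the four zeros above gives $H$, up to sign. The last condition holds because these five functions can interpolate arbitrary values at three points.

Normalize the three levels to $-1,0,1$. The last condition gives another combination $G=\xi'\cdot f-\ell'$ that agrees with $\min(u,0)$ at these levels. The vectors $\xi,\xi'$ are independent. Use the corresponding moving coordinates $z,x$, and stretch $z$ by a large factor $K$. The equation becomes

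$$u_t+G(u)_x+KH(u)_z=0.\tag{A.1}$$

**An ideal computation.** Let $b^0$ equal $-1$ below a graph $z=\psi_-$, equal $1$ above a graph $z=\psi_+$, and vanish between them. Write

$$\psi_-=\alpha(x-t)+A(t,x),\qquad\psi_+=\beta(x)+B(t,x).$$

The tapes $\alpha,\beta$ store bits on widely separated unit cells and vanish elsewhere. The controls $A,B$ do not depend on the inputs. At rest, $A=-2$ and $B=2$.

Consider a cell of $\alpha$ approaching a cell of $\beta$. While they are still apart, smoothly raise $A$ to $0$ on the first cell and lower $B$ to $0$ on the second. Next let every horizontal row evolve freely by $u_t+\partial_x\min(u,0)=0$, until the cells have passed each other.

Waves of opposite signs can meet only in the rows $0<z<1$. There, a unit block of $-1$ is present if $\alpha=1$, and a unit block of $1$ is present if $\beta=0$. If both are present they annihilate, as in A.3. The effect is

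$$(\alpha,\beta)\mapsto(\alpha\wedge\beta,\alpha\vee\beta).$$

Then restore the controls to rest.

Store the wire values on $\beta$, with spare zeros to their right. For each gate, send past them a new cell of $\alpha$ holding $1$. Apply the operation to the two operands in order, and then to the next spare cell. This leaves their OR in the second operand's cell and their AND in the spare cell. Begin and end with a rest period. The duration $T_n$ and the extent of the tapes are polynomial in $n$.

**An approximate solution.** Outside the free phases, mollify the tapes and controls in $x$ at scale $\mu$. During a free phase, evolve the mollified profile exactly in each row. The comparison principle and finite propagation speed keep its graphs $C/\mu$-Lipschitz in $(t,x)$. At the end of the phase, reset to the mollified ideal profile. By contraction, the resets have total $L^1$ size at most $n^C\mu$. We keep the notation $b^0,A,B$ for the mollified construction.

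The controls are supplied by weak incoming waves. Put $p_-=-(\partial_t+\partial_x)A$ and $p_+=\partial_tB$. These functions are smooth, compactly supported and independent of the inputs. They vanish in free phases and have $C^1$ norm $O(1/\mu)$. Define

$$P_\pm(t,x,z)=\frac1{H'(\pm1)}\,p_\pm\Big(t-\frac z{KH'(\pm1)},\ x-\frac{G'(\pm1)z}{KH'(\pm1)}\Big).$$

Let $b=b^0+P_\pm/K$ where $b^0=\pm1$, and let $b=0$ elsewhere.

The functions $P_\pm$ solve the linearizations of (A.1) at $\pm1$. Away from the graphs, the residual of $b$ is therefore $O(\mu^{-1}K^{-2})$. It is supported in a set of volume at most $n^CK$.

On a graph $z=\psi$, let $b^-<b^+$ be the traces and define

$$\mathcal N(k)=KH(k)-\psi_xG(k)-\psi_tk.$$

At a trace near $\pm1$, we have $KH(b)=p_\pm+O(1/(\mu K))$. Outside free phases, the definitions of $p_\pm$ give

$$\mathcal N(b^+)=\mathcal N(b^-)+O(\mu^{-2}/K),\qquad\mathcal N(b^\pm)\le\mathcal N(0)+O(\mu^{-2}/K).$$

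During free phases, the same relations follow from the jump and entropy conditions of the row equation, including where the graphs coincide.

Take $K\ge C/\mu$. Then $\mathcal N$ increases near $-1$ and decreases near $1$. Near $0$,

$$\mathcal N(k)\ge K k^2/C-C|k|/\mu\ge-C'\mu^{-2}/K.$$

On the rest of $[-1,1]$, it is at least a positive constant times $K$. Consequently $\mathcal N(k)\ge\mathcal N(b^\pm)-C\mu^{-2}/K$ for all $k\in[b^-,b^+]$.

The entropy production per unit $dt\,dx$ on the graph is $\mathcal N(b^+)+\mathcal N(b^-)-2\mathcal N(k)$ for such $k$. For other $k$ it is $\pm(\mathcal N(b^+)-\mathcal N(b^-))$. It is thus at most $C\mu^{-2}/K$, uniformly in $k$. It vanishes outside a region of polynomial area.

**The data.** Take the unmollified ideal initial profile, and add $P_\pm(0,\cdot)/K$ on $\pm z>3$. These corrections vanish near the graphs because of the initial rest period. The data depend affinely on the input bits.

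Applying (2.2) in each phase shows that the exact solution at time $T_n$ differs from $b$ in $L^1$ by at most $n^C(\mu+\mu^{-2}/K)$. Choose $1/\mu$, and then $K$, as sufficiently large polynomials in $n$. The mean over the output cell and $2<z<3$ is then within $1/10$ of one minus the output bit.

Undo the stretch in $z$ and the normalizations, and shrink space and time by $T_n$. In $\mathcal D$, the two flat fronts have bounded variation. The tapes and weak waves contribute at most $n^C/(\mu K)$, so the data lie in a fixed $U_I$. The weak waves keep the states in $[0,1]$. After a translation, the output region meets $\mathcal X$ in a set $E$ of volume $n^{-O(1)}$ on which the mean is as above. This supplies the data required in A.2 and completes the proof of Theorem 4.2. ∎
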